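# Causal Inference in Longitudinal Data under Unknown Treatment Diffusion

Claude

*Autonomous unpublished manuscript*

**Abstract.** When units are connected, one unit's history may affect the treatments that others take up as well as their outcomes. If the channels of this diffusion are unknown, each unit's confounders are hidden among the records of all the others. We determine what this costs when estimating direct and spillover effects of treatment histories. Outcomes may be arbitrary bounded functions of all past and current treatments, and no network, decay, mixing or stationarity condition is imposed. Suppose that $N$ units are followed for $T$ periods and that each follows its own unknown assignment rule of description length $H$. We construct an estimator that differs from inverse probability weighting with the true propensity scores by order $(NT)^{-1/2}+H/T$, together with finite-sample confidence intervals. When each unit responds to a fixed number (at least two) of unknown others, the minimax cost of diffusion is of order $\log N/T$. It falls to $\log N/(T\sqrt n)$ when groups of $n$ units share a rule. With unit-specific rules and $\log N\le T\le\sqrt N$, no estimator that weights outcomes using treatments and covariates alone can improve on $\sqrt{\log N/T}$.

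## 1 Introduction

People often take up a treatment because others have. Smokers quit after their friends do, and municipalities adopt programs tried elsewhere. The same ties usually carry spillovers. A friend who quits may change both my decision to quit and my health, so the friend's history confounds the effect of my own.

Wang and Jetsupphasuk (2021), henceforth WJ, extend marginal structural models (Robins et al., 2000) to outcomes with an unknown interference structure. They define the average marginalized response (AMR) and estimate it by inverse probability weighting (IPW). The structure of *assignment*, however, must be largely known. A unit's treatment may depend on its own history, or on histories within a known and fixed radius, and the propensity score must be estimable at the root-$N$ rate. WJ leave an unknown or growing radius as an open problem, and they call for more flexible propensity estimators.

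This gap is serious, because a researcher who does not know who affects whose outcome will seldom know who affects whose treatment. The usual remedies are also unavailable. Double robustness gains precision only if the outcome model can be learned, and sample splitting relies on parts of the data being nearly independent. Unknown interference guarantees neither. We therefore ask how long a panel must be to make up for an unknown diffusion structure, and how much precision is then lost.

We answer both questions while assuming nothing about outcomes beyond boundedness. The researcher lists candidate assignment rules, each of which may use the entire observed past of the population. Suppose that the true rule has description length $H$ in this list and is shared by groups of $n\ge1$ units. Our estimator reproduces IPW with the true propensity scores up to an error of order

$$\frac1{\sqrt{NT}}+\frac{H}{T\sqrt n}$$

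(Theorem 1). The usual plug-in bound has $\sqrt{H/T}$ in place of $H/T$. The gain comes from augmentation terms chosen to offset the errors accumulated so far. Each is fixed before the corresponding treatment is drawn, so it adds no bias under any form of interference. We also give confidence intervals that need no bandwidth or dependency graph (Theorem 2).

The rate cannot be improved. When each rule depends on a fixed number of unknown units, located anywhere, the minimax cost of diffusion is $\log N/(T\sqrt n)$ (Theorem 3). With unit-specific rules, effects are thus consistently estimable if and only if $T/\log N\to\infty$. Weighting alone cannot reach the optimal rate, however the weights are computed from treatments and covariates (Theorem 4).

These results connect to several lines of work. Sävje et al. (2021) study unknown interference when the design is known. Bojinov and Shephard (2019) and Papadogeorgou et al. (2022) use martingales in time to allow unrestricted carryover or spillover, with known or fixed-dimensional parametric propensity scores. We adopt their history-conditional estimands. Doubly robust methods for time series and networks (van der Laan and Malenica, 2018; Leung and Loupos, 2022; Li and Liu, 2026) place conditions on estimated outcome models, and the network methods use an observed graph. Balkus et al. (2026) study cross-fitting when few pairs of units are correlated. De Paula et al. (2025) recover networks from panels under a linear outcome model. The closest result we know is that of Wang and Shah (2024), who obtain a second-order bias with a sparse logistic propensity score and an arbitrary outcome regression. They use independent, identically distributed data and sample splitting. We obtain such a bias for a general class of rules, on one trajectory of an arbitrary interacting system.

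Our tools have earlier sources. The estimating function is that of Bang and Robins (2005), and the treatment forecasts are Bayesian mixtures (Yang and Barron, 1999). The augmentation is a form of defensive forecasting (Vovk et al., 2005), with the multiplicative update of Cesa-Bianchi et al. (2007). Making residuals orthogonal to a whole class of candidate weights appears, for independent data, in Kim et al. (2022). Our lower bounds build on the mixture arguments of Robins et al. (2009) and Cai and Guo (2017).

Section 2 sets out the framework, and Section 3 gives the assumptions and the estimator. Section 4 states the main theorems. Section 5 discusses extensions, and Section 6 concludes. All proofs are in the Supplementary Material.

## 2 The Framework

### 2.1 Set Up

We study treatment histories of a fixed length $s\ge1$. There are $N$ units and $T'=T+s-1$ periods, which form $T$ *windows*. Window $t$ consists of periods $t,\dots,t+s-1$.

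In period $t$ we observe, in order, covariates $L_j^{(t)}$, treatments $A_j^{(t)}\in\{0,1\}$ and outcomes $Y_j^{(t)}$. Boldface collects all units. As in WJ, the analysis is conditional on all randomness other than assignment, so that

$$L_j^{(t)}=L_j^{(t)}\big(\mathbf A^{(1:t-1)}\big),\qquad Y_j^{(t)}=Y_j^{(t)}\big(\mathbf A^{(1:t)}\big)$$

for fixed unknown functions, which may differ across units and periods. Let $\mathcal F_t=\sigma(\mathbf A^{(1:t-1)})$. The history observed before assignment in period $t$ is $\mathbf V^{(t)}=(\mathbf L^{(1:t)},\mathbf A^{(1:t-1)},\mathbf Y^{(1:t-1)})$.

**An illustration.** Each unit has two role models and is more likely to take the treatment when both took it in the previous period. The role models also affect its outcome, as may anyone else. The researcher sees every history but does not know which of the $\binom N2$ pairs matters for which unit.

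### 2.2 Estimands

Let $\Omega_j(d)$ be a nonempty set, chosen by the researcher, of units at proximity $d$ from $j$, with $\Omega_j(0)=\{j\}$. These sets serve only to define the effect of interest. The transformed outcome for window $t$ is

$$R_{jt}=\frac1{|\Omega_j(d)|}\sum_{i\in\Omega_j(d)}Y_i^{(t+s-1)}.$$

Fix $\mathbf a\in\{0,1\}^s$. Starting from the realized past, set unit $j$'s treatments in window $t$ to $\mathbf a$, and let all other units follow the prevailing policy, which may react to $j$. Let $\mu_{jt}(\mathbf a;d)$ be the resulting expectation of $R_{jt}$. The AMR is

$$\mu(\mathbf a;d)=\frac1T\sum_{t=1}^T\mu_t(\mathbf a;d),\qquad \mu_t(\mathbf a;d)=\frac1N\sum_{j=1}^N\mu_{jt}(\mathbf a;d).$$

For $T=1$ this is the estimand of WJ. Differences between histories are direct effects when $d=0$ and spillover effects when $d>0$. The coefficients of a saturated marginal structural model are fixed linear combinations of AMRs.

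Throughout, $\theta=T^{-1}\sum_t\theta_t$ denotes one AMR or the difference of two. In the second case, all estimators are the corresponding differences.

## 3 Identification and Estimation

### 3.1 Identification Assumptions

**Assumption 1 (Sequential exchangeability with diffusion).** Given $\mathcal F_t$, the treatments $A_j^{(t)}$ are independent across units, with success probabilities $e_j^{(t)}=e(j,\mathbf V^{(t)})$.

**Assumption 2 (Positivity and bounded outcomes).** For a known $\eta\in(0,1/3]$, we have $\eta\le e_j^{(t)}\le1-\eta$ and $|Y_j^{(t)}|\le1$.

A *rule* is any function $f_j^{(t)}=f(j,\mathbf V^{(t)})$ with values in $[\eta,1-\eta]$. We write $f_j^{(t)}(1)=f_j^{(t)}$ and $f_j^{(t)}(0)=1-f_j^{(t)}$. The researcher chooses a countable dictionary $\mathcal E$ of rules with positive weights $w(f)$ summing to one. The researcher also partitions the units into groups of size $n$. Taking $n=1$ lets every unit have its own rule.

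**Assumption 3 (Description length).** For some $H\ge1$ and every group $\mathcal G$, there is an $f^*\in\mathcal E$ such that $\log\{1/w(f^*)\}\le H$ and $|f_j^{*(t)}-e_j^{(t)}|\le1/(nT')$ for all $j\in\mathcal G$, all $t$ and all histories.

Because potential outcomes are fixed, it is Assumption 3 that excludes arbitrary unmeasured confounding. The estimator will not need to know $H$.

**An illustration (continued).** Suppose that $J$ binary *signals* can be computed from $(j,\mathbf V^{(t)})$, such as the last treatment of unit $i$ or of $j$'s $i$th nearest neighbor. For each $k\ge1$, list all choices of $k$ signals and all tables from $\{0,1\}^k$ to a grid of mesh $1/(nT')$ in $[\eta,1-\eta]$. Spread weight $2^{-k}$ evenly over this list. Any function of $K$ signals then satisfies Assumption 3 with

$$H=K\log(2J)+2^K\log(nT'+1).\tag{1}$$

The distance between a unit and its role models plays no part.

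For $1\le l\le s$, define

$$I_{jtl}=\prod_{r=1}^l\mathbf 1\{A_j^{(t+r-1)}=a_r\},\qquad u_{jtl}(f)=\prod_{r=1}^l\frac1{f_j^{(t+r-1)}(a_r)},\qquad W_{jtl}=I_{jtl}\,u_{jtl}(e),$$

and set $W_{jt0}=1$. The identification argument of WJ carries over.

**Proposition 1.** Under Assumptions 1 and 2, $\mathrm E[W_{jts}R_{jt}\mid\mathcal F_t]=\mu_{jt}(\mathbf a;d)$.

Let $Z_t=N^{-1}\sum_jW_{jts}R_{jt}$, or the difference of two such averages if $\theta$ is a difference. Our benchmark is $\hat\theta_{\rm IPW}=T^{-1}\sum_tZ_t$, which requires the true propensity scores.

### 3.2 Estimator

Given numbers $g_{jt1},\dots,g_{jts}\in[-1,1]$, and with $g_{jt,s+1}=R_{jt}$, put

$$\varphi_{jt}(f)=g_{jt1}+\sum_{l=1}^sI_{jtl}\,u_{jtl}(f)\,(g_{jt,l+1}-g_{jtl}).\tag{2}$$

Ordinarily the $g$'s would be fitted outcome regressions. But $\varphi_{jt}(e)$ is unbiased for *any* choice in which $g_{jtl}$ is fixed before $A_j^{(t+l-1)}$ is drawn. We use this freedom to make all rules that predict treatment well give nearly the same estimate.

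Order the *cells* $(t,j)$ by period, and by unit within a period.

**Algorithm 1.** Carry out Steps 1 and 2 separately in each group $\mathcal G$.

1. *Forecast the treatments.* For each cell $(t,j)$ with $j\in\mathcal G$, let $\mathcal L(f)$ be the product of $f_i^{(r)}(A_i^{(r)})$ over the earlier cells $(r,i)$ of the group. Set
$$\hat e_j^{(t)}=\frac{\sum_fw(f)\mathcal L(f)f_j^{(t)}}{\sum_fw(f)\mathcal L(f)}.$$

2. *Choose the augmentation.* Divide the windows into $s$ classes according to $t$ modulo $s$. In each class, start from $w^+=w^-=w$ and process the windows in order.

   (a) Visit the pairs $(l,j)$, ordered by $l$ and then by $j\in\mathcal G$. Let $c_{jtl}(f)=u_{jtl}(f)-u_{jtl}(\hat e)$. Set $b_{jtl}(f)=c_{jtl}(f)/(4\sqrt{ns})$ if the sum of $c(f)^2$ over the pairs visited in this window, including the current one, is at most $1$. Otherwise set $b_{jtl}(f)=0$. With $\operatorname{sign}(0)=0$, take
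$$g_{jtl}=\operatorname{sign}\sum_f\{w^+(f)-w^-(f)\}\,b_{jtl}(f).$$

   (b) At the end of the window, compute
$$z_t(f)=\sum_{l,j}b_{jtl}(f)I_{jtl}(g_{jt,l+1}-g_{jtl})$$
and replace $w^\pm(f)$ by $w^\pm(f)\{1\pm z_t(f)\}$.

3. *Average.* Report $\hat\theta=T^{-1}\sum_t\hat\theta_t$, where $\hat\theta_t=N^{-1}\sum_j\varphi_{jt}(\hat e)$.

The weight $w^+(f)$ grows when the estimate based on $f$ runs ahead of the one based on $\hat e$, and $w^-(f)$ grows when it falls behind. Step 2(a) then pulls them together.

## 4 Large-Sample Theory

Constants $c$ and $C$ depend only on $s$ and $\eta$ unless stated otherwise. We measure the strength of interference by

$$\Delta=\frac NT\sum_{t=1}^T\mathrm E\operatorname{Var}(Z_t\mid\mathcal F_t).$$

This quantity is bounded when IPW with known scores has variance of order $1/N$ in each window. It never exceeds $2\eta^{-s}N$.

### 4.1 The Cost of Unknown Diffusion

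**Theorem 1.** Under Assumptions 1–3, for all $N$, $T$, $n$ and $d$,

$$\mathrm E|\hat\theta-\hat\theta_{\rm IPW}|\le C\left\{\frac1{\sqrt{NT}}+\frac1{\sqrt n}\min\left(\frac HT,\sqrt{\frac HT}\right)\right\}.$$

The same bound holds for $\mathrm E|\hat\theta-\theta|$ with $1/\sqrt{NT}$ replaced by $\sqrt{(1+\Delta)/(NT)}$.

With unit-specific rules and unrestricted interference, the rate $T^{-1/2}$ of a randomized experiment is retained for $H$ as large as $\sqrt T$. With a common rule and bounded $\Delta$, the rate $(NT)^{-1/2}$ is retained over the same range.

### 4.2 Confidence Intervals

Fix $\alpha\in(0,1)$, and define

$$M=s^2\eta^{-s-1},\qquad \Lambda=\{2^{-k}/(6M):k=0,\dots,\lceil\log_2T\rceil\},$$

$$\ell=\log(4|\Lambda|/\alpha),\qquad H_\alpha=H+\eta^{-1}+2\log(2/\alpha).$$

Let $\kappa_t\in[-2,2]$ be any guess of $\theta_t$ computed from $\mathbf V^{(t)}$.

**Theorem 2.** Under Assumptions 1–3, with probability at least $1-\alpha$,

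$$|\hat\theta-\theta|\le\frac1T\min_{\lambda\in\Lambda}\Big\{\frac{s\ell}\lambda+2\lambda\sum_t(\hat\theta_t-\kappa_t)^2\Big\}+\frac{37M^2H_\alpha}{T\sqrt n}.$$

With $\varsigma^2=T^{-1}\sum_t\mathrm E(\theta_t-\kappa_t)^2$, the right side has expectation at most

$$C\left\{\sqrt{\frac\ell T\Big(\frac{1+\Delta}N+\varsigma^2\Big)}+\frac\ell T+\frac{H_\alpha}{T\sqrt n}\right\}.$$

The interval requires a bound on $H$ but none on $\Delta$. It shortens automatically when interference is weak and the guesses $\kappa_t$ are good.

### 4.3 Optimality

Fix $K\ge2$ and $B\ge1$. Suppose that there are at most $N^B$ signals, and that they include the current value of a binary covariate of each of the $N$ units. Let $\mathcal M(K,n,\bar\Delta)$ contain all systems that satisfy Assumptions 1 and 2, have $\Delta\le\bar\Delta$, and assign treatment in each group by a fixed function of $K$ signals.

**Theorem 3.** Let $\theta$ compare two distinct histories at $d=0$, and let $2\eta^{-s}\le\bar\Delta\le2\eta^{-s}N$. For all sufficiently large $N$, all group sizes $n$ and all $T\ge\log N$,

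$$\inf_{\tilde\theta}\ \sup_{\mathcal M(K,n,\bar\Delta)}\mathrm E|\tilde\theta-\theta|\ \asymp\ \sqrt{\frac{\bar\Delta}{NT}}+\frac{\log N}{T\sqrt n},$$

with constants depending only on $s,\eta,K,B$. Algorithm 1 attains this rate, at every $d$, without knowing $K$ or $\bar\Delta$. If $T<\log N$, the minimax risk is at least $c/\sqrt n$.

The first term is the cost of unknown interference, which is incurred even in an experiment. The second is the cost of unknown diffusion. When rules are unit-specific, adding units does not reduce it. Its lower bound already holds for the monotone form of rule in our illustration, where treatment is more likely when both of two signals are on.

Call $\tilde\theta=\sum_{j,t}\gamma_{jt}Y_j^{(t)}$ a *weighting estimator* if the $\gamma_{jt}$ are functions of the treatments and covariates of all units in all periods. This covers IPW, weighted least squares, matching and balancing weights whenever they are fitted without the outcomes.

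**Theorem 4.** Let $n=s=1$, $\theta=\mu(1;0)-\mu(0;0)$ and $\log N\le T\le\sqrt N$. For all sufficiently large $N$, every weighting estimator satisfies

$$\sup_{\mathcal M(2,1,2/\eta)}\mathrm E|\tilde\theta-\theta|\ge\frac1{12}\sqrt{\frac{\log N}T}.$$

In this range the minimax rate is $\log N/T$, the square of the bound for weighting.

## 5 Extensions

**Nonparametric Rules.** Assumption 3 asks for a very fine approximation. By chaining, the method also covers infinite-dimensional classes.

**Proposition 2.** Let $n=1$ and let Assumptions 1 and 2 hold. Suppose that each unit's rule belongs to a known class that, for each $\varepsilon\in(0,1]$, has a supremum-norm $\varepsilon$-net of log-cardinality at most $H+B\varepsilon^{-q}$, where $H\ge1$ and $0<q<2$. Then a version of Algorithm 1 satisfies

$$\mathrm E|\hat\theta-\hat\theta_{\rm IPW}|\le C\{(NT)^{-1/2}+H/T+T^{-2/(2+q)}\},$$

where $C$ also depends on $B$ and $q$.

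The last term is $o(T^{-1/2})$. For example, each rule may be a Hölder function, of smoothness greater than $K/2$, of $K$ bounded scalar covariates belonging to unknown units.

**A Shorter Period.** If $T$ is fixed and the rule is common to all units, Theorem 1 gives a cost of $\sqrt{H/N}$. By (1), diffusion from a fixed number of neighbors at unknown and unlimited distances then costs at most a factor of order $\sqrt{\log N}$ over the root-$N$ rate.

**Many or Changing Influences.** Logistic rules with $K$ bounded nonzero coefficients, clipped to $[\eta,1-\eta]$, have $H=O\{K\log(JnT')\}$ after discretization. The number of influences may therefore grow polynomially in $T$. If a rule changes at $m$ unknown dates, encoding the dates and the successive rules replaces $H$ by $O\{(m+1)(H+\log T')\}$.

## 6 Conclusion

A panel that is long relative to $\log N$ can replace knowledge of who influences whom, in both treatments and outcomes. The cost of an unknown assignment rule is its description length divided by the number of periods, even though the outcomes follow no model.

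Some limitations remain. Diffusion must act with a lag of at least one period, and the variables that drive it must be recorded somewhere in the panel. We have proved optimality of rates and not efficiency, and the constants in Theorem 2 are conservative. For a finite dictionary, Algorithm 1 takes $O(sNT|\mathcal E|)$ operations. This is polynomial when the number of influences has a fixed bound, but it can be large. Faster implementations and an evaluation on data are left for future work.

---

# Supplementary Material

## A Proofs

By Assumption 1, we may regard the treatments as drawn one cell at a time, with $A_j^{(t)}$ having probability $e_j^{(t)}$ given all earlier cells.

### A.1 Proof for Proposition 1

Given $\mathcal F_t$, the probability of a treatment array for window $t$ is the product of $e_i^{(r)}(A_i^{(r)})$ over its cells. Multiplying by $W_{jts}$ restricts unit $j$ to $\mathbf a$ and cancels that unit's factors. The remaining product is the law of the array under the intervention. ∎

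The same argument gives $\mathrm E[W_{jtl}\mid\mathcal F_t]=1$, and hence $\mathrm E[W_{jtl}^2\mid\mathcal F_t]\le\eta^{-s}$. The weights for distinct histories have disjoint supports. Their difference therefore has conditional mean zero and conditional second moment at most $2\eta^{-s}$. Jensen's inequality then gives $\Delta\le2\eta^{-s}N$.

### A.2 Proof for Theorem 1

Let $D_{\mathcal G}=\sum_{t\le T'}\sum_{j\in\mathcal G}(\hat e_j^{(t)}-e_j^{(t)})^2$, and let $D$ be its average over groups.

**Lemma 1.** $\mathrm E\exp(D/2)\le\exp\{(H+\eta^{-1})/2\}$. In particular, $\mathrm ED\le H+\eta^{-1}$ and $\Pr(D>H_\alpha)\le\alpha/2$.

*Proof.* Let $\Pi$ be the product of $\hat e(A)/e(A)$ over the cells of $\mathcal G$. The numerators telescope to $\sum_fw(f)\prod f(A)$. Keep only the term for $f^*$. Since the logarithm is $\eta^{-1}$-Lipschitz on $[\eta,1]$, we get $\Pi\ge\exp(-H-\eta^{-1})$.

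At each cell, the conditional mean of $\{\hat e(A)/e(A)\}^{1/2}$ is

$$1-\tfrac12\sum_{a\in\{0,1\}}\big(\sqrt{\hat e(a)}-\sqrt{e(a)}\big)^2\le\exp\{-(\hat e-e)^2/2\}.$$

Therefore $\mathrm E[\Pi^{1/2}\exp(D_{\mathcal G}/2)]\le1$, which proves the bound for $D_{\mathcal G}$. Convexity extends it to $D$. The last two claims follow from Jensen's and Markov's inequalities. ∎

The next lemma is deterministic. We state it for a general countable family of *tests* $\iota$, with weights $w(\iota)$ summing to at most one. Each test supplies numbers $b_{jtl}(\iota)$ with $\sum_{l,j}|b_{jtl}(\iota)|\le1/4$ in every window. The tests in Algorithm 1 satisfy this condition by the Cauchy–Schwarz inequality.

**Lemma 2.** For every realization and every test, the signs and updates in Step 2 ensure that, within each group and class,

$$\Big|\sum_tz_t(\iota)\Big|\le\log\frac2{w(\iota)}+\sum_tz_t(\iota)^2.$$

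*Proof.* Since $|z_t|\le1/2$, all weights stay positive. Write $S_{jtl}=\sum_\iota\{w^+(\iota)-w^-(\iota)\}b_{jtl}(\iota)$. The update after window $t$ changes the total weight $\sum_\iota\{w^+(\iota)+w^-(\iota)\}$ by

$$\sum_{l,j}I_{jtl}\,S_{jtl}\,(g_{jt,l+1}-\operatorname{sign}S_{jtl}).$$

Each summand is nonpositive because $|g_{jt,l+1}|\le1$. The total weight thus never exceeds $2$, so $w(\iota)\prod_t\{1\pm z_t(\iota)\}\le2$. Take logarithms and use $\log(1+x)\ge x-x^2$ for $|x|\le1/2$. ∎

Define $\theta_t^\circ=N^{-1}\sum_j\varphi_{jt}(e)$, using the algorithm's $g$'s, and $\theta^\circ=T^{-1}\sum_t\theta_t^\circ$.

**Lemma 3.** For every realization,

$$|\hat\theta-\theta^\circ|\le\frac{18M^2(H+D)}{T\sqrt n},\qquad\sum_t(\hat\theta_t-\theta_t^\circ)^2\le\frac{16M^2D}n.$$

*Proof.* It suffices to treat one history, with constants $9$ and $4$. For any two arrays of probabilities in $[\eta,1-\eta]$,

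$$|u_{jtl}(f)-u_{jtl}(f')|\le\eta^{-s-1}\sum_{r=t}^{t+s-1}|f_j^{(r)}-f_j'^{(r)}|.\tag{3}$$

Fix a group and let $v_t(f)=\sum_{l,j}c_{jtl}(f)^2$. Each cell lies in at most $s$ windows, so (3) and the Cauchy–Schwarz inequality give

$$\sum_tv_t(f)\le\frac{M^2}s\sum_{r\le T'}\sum_{j\in\mathcal G}(f_j^{(r)}-\hat e_j^{(r)})^2.\tag{4}$$

By (2), the value that $z_t(f)$ would take without the truncation in Step 2(a), with the same $g$'s, is

$$\bar z_t(f)=\frac1{4\sqrt{ns}}\sum_{j\in\mathcal G}\{\varphi_{jt}(f)-\varphi_{jt}(\hat e)\}.$$

Both $|z_t|$ and $|\bar z_t-z_t|$ are at most $\sqrt{v_t}/2$. The latter vanishes unless $v_t>1$, so it is also at most $v_t/2$. Applying Lemma 2 to each of the $s$ classes gives

$$\Big|\sum_t\sum_{j\in\mathcal G}\{\varphi_{jt}(f)-\varphi_{jt}(\hat e)\}\Big|\le4\sqrt{ns}\,\Big\{s\log\frac2{w(f)}+\sum_tv_t(f)\Big\}.\tag{5}$$

Take $f=f^*$. The double sum in (4) is then at most $2(D_{\mathcal G}+1)$. By (3), replacing $f^*$ with $e$ changes the left side of (5) by at most $2M$. Since $M\ge9s^2$ and $H\ge1$,

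$$\Big|\sum_t\sum_{j\in\mathcal G}\{\varphi_{jt}(e)-\varphi_{jt}(\hat e)\}\Big|\le\sqrt n\,\{M(H+3)+8M^2(D_{\mathcal G}+1)\}\le9M^2\sqrt n\,(H+D_{\mathcal G}).$$

Summing over the $N/n$ groups and dividing by $NT$ proves the first claim.

For the second, $\{\varphi_{jt}(e)-\varphi_{jt}(\hat e)\}^2\le4s\sum_lc_{jtl}(e)^2$. Apply Jensen's inequality over units, and then (4) with $f=e$. ∎

*Proof of Theorem 1.* Rearranging (2) gives

$$\varphi_{jt}(e)=W_{jts}R_{jt}-\sum_{l=1}^s(W_{jtl}-W_{jt,l-1})\,g_{jtl}.\tag{6}$$

The earlier windows of a class end by period $t-1$. The remaining inputs to $g_{jtl}$ are $\mathbf V^{(t+l-1)}$ and the treatments in cells preceding $(t+l-1,j)$. Thus $g_{jtl}$ is determined before $A_j^{(t+l-1)}$ is drawn.

It follows that, for each $l$, the terms $(W_{jtl}-W_{jt,l-1})g_{jtl}$ are martingale differences in the order of cells, with second moments at most $\eta^{-s}$. Hence

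$$\mathrm E[\theta_t^\circ\mid\mathcal F_t]=\theta_t,\qquad\mathrm E(\theta_t^\circ-Z_t)^2\le\frac CN,\qquad\mathrm E(\theta^\circ-\hat\theta_{\rm IPW})^2\le\frac C{NT}.\tag{7}$$

Lemma 1 and the first part of Lemma 3 give $\mathrm E|\hat\theta-\theta^\circ|\le CH/(T\sqrt n)$. The second part gives $\mathrm E|\hat\theta-\theta^\circ|\le C\sqrt{H/(nT)}$. Together with (7), these prove the first assertion.

Finally, $Z_t-\theta_t$ is $\mathcal F_{t+s}$-measurable and has mean zero given $\mathcal F_t$. These variables are orthogonal within each class, so $\mathrm E(\hat\theta_{\rm IPW}-\theta)^2\le s\Delta/(NT)$. ∎

### A.3 Proof for Theorem 2

We use an empirical Bernstein argument in the style of Howard et al. (2021). Let $X_t=\theta_t^\circ-\kappa_t$. By (2), $|X_t|\le4+2M\le3M$, so $|\lambda X_t|\le1/2$ for $\lambda\in\Lambda$. From $\exp(x-x^2)\le1+x$ and (7),

$$\mathrm E\big[\exp\{\pm\lambda(\theta_t^\circ-\theta_t)-\lambda^2X_t^2\}\mid\mathcal F_t\big]\le \exp\{\mp\lambda(\theta_t-\kappa_t)\}\{1\pm\lambda(\theta_t-\kappa_t)\}\le1.$$

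The product of these exponentials over one class therefore has mean at most one. By convexity, so does the geometric mean of the $s$ products. Markov's inequality and a union bound over signs and $\lambda$ show that, with probability at least $1-\alpha/2$,

$$T|\theta^\circ-\theta|\le s\ell/\lambda+\lambda\sum_tX_t^2\qquad\text{for all }\lambda\in\Lambda.$$

The event $D\le H_\alpha$ also has probability at least $1-\alpha/2$. On it, Lemma 3 gives

$$\lambda\sum_tX_t^2\le2\lambda\sum_t(\hat\theta_t-\kappa_t)^2+\frac{M^2H_\alpha}{\sqrt n},\qquad T|\hat\theta-\theta^\circ|\le\frac{36M^2H_\alpha}{\sqrt n}.$$

This proves coverage.

For the length, let $Q=\sum_t(\hat\theta_t-\kappa_t)^2$. Since $Q\le9M^2T$, the minimum over the dyadic grid is at most $C(\sqrt{\ell Q}+\ell)$. Lemmas 1 and 3 and (7) give

$$\mathrm EQ\le C\{T(1+\Delta)/N+T\varsigma^2+H/n\}.$$

Conclude by Jensen's inequality and $\sqrt{\ell H/n}\le\ell+H/n$. ∎

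### A.4 Proof for Theorem 3

**Upper bound.** By (1), $H\le C\log(NT)$. If $T\le N^3$, then $\log T\le3\log N$. Otherwise $\log T/T\le CT^{-2/3}\le C(NT)^{-1/2}$. Theorem 1 gives the stated rate in both cases.

**Conventions for the lower bounds.** Code treatments and covariates as $\pm1$. Choose a position $l_0$ at which the two histories differ. The outcome at the end of window $t$ will depend on treatments only through period $t+l_0-1$, and outcomes before period $s$ are zero. Up to a fixed sign, which we take to be positive, $\theta_t$ is then the effect of the treatment in that period.

We draw systems from priors and use the fact that the maximum risk is at least the average risk.

**The interference term.** Assign all treatments by fair coins. Form $\lfloor N/m\rfloor$ clusters of size $m=\lfloor\bar\Delta\eta^s/2\rfloor$, and give any remaining units outcome zero. Draw an independent uniform sign $\xi$ for each cluster and window, and consider

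$$Y_j=\xi\prod_{i\ne j}A_i\qquad\text{or}\qquad Y_j=\xi A_j,$$

where the product runs over $j$'s cluster. Clusters are independent, so $\Delta\le2m\eta^{-s}\le\bar\Delta$ in both cases.

Under both priors the data have the form $Y_j=\xi'A_j$, with independent uniform signs $\xi'$ that are independent of the treatments. The first prior has $\theta=0$, and the second has $\theta=2m(NT)^{-1}\sum\xi'$. The two average risks therefore sum to at least

$$\frac{2m}{NT}\,\mathrm E\Big|\sum\xi'\Big|\ge c\sqrt{\frac{\bar\Delta}{NT}},\tag{8}$$

by Khintchine's inequality.

**The diffusion term.** *Step 1: construction.* Let $\rho=c_0\min(1,\log N/T')$, with $c_0\le1/100$ to be chosen, and let $\delta=\sqrt{\rho/n}$. Draw all covariates $x_i^{(t)}$ as independent uniform signs. Each group independently draws a uniform pair $S=\{i,i'\}$ of units. In a given period, set

$$\chi_S=x_ix_{i'},\qquad h_S=(x_i+x_{i'}+x_ix_{i'}-1)/2.$$

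Thus $h_S=1$ if both covariates equal $1$, and $h_S=-1$ otherwise. We have $\mathrm Eh_S=-1/2$ and $\mathrm Eh_S\chi_S=1/2$.

The group's treatment vector $a\in\{\pm1\}^n$ has law $P_{h_S}$, where $P_\pm(a)=\prod_j(1\pm\delta a_j)/2$. Let $\nu=\min(P_+,P_-)$, with total mass $|\nu|$. The chi-squared divergence satisfies

$$\sum_a\frac{(P_+-P_-)^2}{P_-}=\Big(1+\frac{4\delta^2}{1-\delta^2}\Big)^n-1\le5\rho,\tag{9}$$

so $|\nu|\ge1/2$.

All members of the group receive the same outcome $y\in\{\pm1\}$. Under prior $\sigma\in\{\pm1\}$, its conditional mean is

$$\sigma\sqrt\rho\,\chi_S\,\nu(a)/P_{h_S}(a).$$

We realize $y$ by thresholding a uniform variable, drawn by the prior independently for each group and period. This makes $y$ a fixed function of $a$.

In each resulting system the treatments are independent across cells. A group's contribution to $NZ_t$ is $y$ times a sum of $n$ independent centered differences of weights. Its second moment is at most $2n\eta^{-s}$. Groups are independent, so $\Delta\le2\eta^{-s}$ and the system belongs to $\mathcal M(K,n,\bar\Delta)$.

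*Step 2: the effects differ.* Since $\nu(a)=\nu(-a)$, a unit's effect, averaged over the uniform variable, is

$$\sigma\sqrt\rho\,\chi_S\sum_a\nu(a)\frac{2a_j}{1+\delta h_Sa_j}=-\frac{2\sigma\rho|\nu|}{\sqrt n\,(1-\delta^2)}\,h_S\chi_S.$$

Let $\bar\theta$ be the mean of $\theta$ given the covariates and the pairs. Then

$$|\bar\theta|\le3\rho/\sqrt n,\qquad|\mathrm E_+\bar\theta-\mathrm E_-\bar\theta|\ge\rho/\sqrt n.\tag{10}$$

Given the covariates and the pairs, $\theta$ is an average of $NT/n$ independent group effects. Each is bounded by $(2\eta^{-s}/n)^{1/2}$, by the second-moment bound in Step 1. Hence

$$\mathrm E_\pm|\theta-\bar\theta|\le C/\sqrt{NT}.\tag{11}$$

*Step 3: the data do not distinguish the priors.* We may suppose that $y$ is generated and revealed in all $T'$ periods, since this only adds information.

Consider one group. Under a reference law, let the pairs $(a,y)$ be independent over time and independent of the covariates. Let $a$ have law $\bar P=P_+/4+3P_-/4$, and let $y$ be an independent uniform sign. Given $S$ and the covariates, the likelihood ratio for one period is

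$$r_S^\sigma=1+(h_S+\tfrac12)\,\zeta+\sigma\chi_S\,\omega,\qquad\zeta=\frac{P_+-P_-}{2\bar P},\qquad\omega=\frac{\sqrt\rho\,y\,\nu}{\bar P}.$$

Write $\mathrm E_0$ for the reference expectation. We have $\mathrm E_0\zeta=\mathrm E_0\omega=\mathrm E_0\zeta\omega=0$, $|\zeta|\le2$ and $\omega^2\le\rho$. By (9), $\mathrm E_0\zeta^2\le2\rho$.

Let $\Pi_S^\sigma$ be the product of $r_S^\sigma$ over periods, and let $U^\sigma$ be its average over $S$. Then $U^\sigma$ is the group's likelihood ratio given the covariates.

Conditional on all the $(a,y)$, the variable $\Pi_S^\sigma$ has mean one and second moment at most

$$m_2=\prod_t\{1+2(\zeta_t^2+\omega_t^2)\}.$$

The bounds on $\zeta$ and $\omega$ give $\mathrm E_0m_2^2\le\exp(C\rho T')$.

For $S\ne S'$, the variables $\chi_S$ and $\chi_{S'}$ are orthogonal. Hence $\mathrm E_0r_S^\sigma r_{S'}^{\sigma'}$ does not depend on $\sigma$ or $\sigma'$. All terms with $S\ne S'$ therefore cancel in $\mathrm E_0(U^+-U^-)^2$, which leaves

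$$\mathrm E_0(U^+-U^-)^2\le CN^{-2}\exp(C\rho T').\tag{12}$$

Conditional on the $(a,y)$, $U^+$ is a U-statistic of order two in the $N$ independent covariate trajectories, with a nonnegative kernel of mean one. Following Hoeffding (1963), write it as an average of means of $k=\lfloor N/2\rfloor$ independent terms. Jensen's inequality and $\exp(-x)\le1-x+x^2/2$ for $x\ge0$ give

$$\mathrm E_0[\exp(-\lambda U^+)\mid a,y]\le\exp\{-\lambda+\lambda^2m_2/(2k)\}\qquad(\lambda>0).$$

Taking $\lambda=k/(2m_2)$ and using $\exp(-x)\le x^{-2}$, we obtain

$$\Pr\nolimits_0(U^+<1/2)\le\mathrm E_0\exp\{-k/(8m_2)\}\le CN^{-2}\exp(C\rho T').\tag{13}$$

Pointwise,

$$(\sqrt{U^+}-\sqrt{U^-})^2\le2(U^+-U^-)^2+\mathbf 1\{U^+<1/2\}.$$

Given the covariates, the groups are independent, and squared Hellinger distance is subadditive over products. By (12) and (13), the squared Hellinger distance between the two laws of the full data is at most $CN^{-1}\exp(C\rho T')$. For small enough $c_0$ this is $O(N^{-1/2})$. Their total variation distance $\tau$ therefore tends to zero, uniformly in $n$ and $T$.

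*Step 4: conclusion.* Clipping an estimator to $[-3\rho/\sqrt n,\,3\rho/\sqrt n]$ cannot increase its distance from $\bar\theta$. After clipping, its means under the two priors differ by at most $6\tau\rho/\sqrt n$. By (10) and (11), the minimax risk is at least

$$\frac{(1-6\tau)\rho}{2\sqrt n}-\frac C{\sqrt{NT}}.$$

The risk is also bounded below through (8). A suitable convex combination of the two bounds removes the negative term and gives $c\{\sqrt{\bar\Delta/(NT)}+\rho/\sqrt n\}$. Since $T\le T'\le sT$, both lower bounds in the theorem follow. ∎

### A.5 Proof for Theorem 4

Draw covariates and pairs as in Section A.4, with one pair for each unit. Let $\Pr(A_j^{(t)}=a)=(1+\delta\chi_S^{(t)}a)/2$ for $a=\pm1$, where $\delta^2=\log N/(16T)$. Then $(1+\delta^2)^T\le N^{1/16}$.

Let $r$ be the maximum risk of the weighting estimator, which we may assume finite. We consider two choices of outcomes. In both, a unit's outcome depends on no treatment but its own, so $\Delta\le2/\eta$. The weights $\gamma$ have the same law under both.

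First let the outcomes be independent uniform signs, so that $\theta=0$. Khintchine's inequality gives $\mathrm E\|\gamma\|_2\le\sqrt3\,r$.

Next let $Y_j^{(t)}=(\chi_S^{(t)}-\delta A_j^{(t)})/2$, so that $\theta=-\delta$. Let $\bar Y$ be the conditional mean of the outcome array given all treatments and covariates. Since $(\chi-\delta a)(1+\delta\chi a)=(1-\delta^2)\chi$, we have $\bar Y_{jt}=(1-\delta^2)B_{jt}/(2U_j)$, where

$$U_j=\binom N2^{-1}\sum_S\prod_{t'}\big(1+\delta\chi_S^{(t')}A_j^{(t')}\big),\qquad B_{jt}=\binom N2^{-1}\sum_S\chi_S^{(t)}\prod_{t'\ne t}\big(1+\delta\chi_S^{(t')}A_j^{(t')}\big).$$

Let $\mathrm E_0$ denote expectation under fair-coin treatments. By orthogonality of the $\chi_S$, both $\mathrm E_0B_{jt}^2$ and $\mathrm E_0(U_j-1)^2$ are at most $\epsilon=N^{1/16}/\binom N2$. Splitting according to whether $U_j\ge1/2$, and using $|\bar Y_{jt}|\le1$,

$$\mathrm E\bar Y_{jt}^2=\mathrm E_0[U_j\bar Y_{jt}^2]\le\tfrac12\mathrm E_0B_{jt}^2+\tfrac12\Pr\nolimits_0(U_j<1/2)\le3\epsilon.$$

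Hence $\mathrm E\|\bar Y\|_2^2\le3NT\epsilon\to0$, because $T\le\sqrt N$.

For large $N$, Markov's inequality shows that $\|\gamma\|_2\le4r$ and $\|\bar Y\|_2\le1/4$ hold together with probability at least $1/2$. By the conditional Jensen inequality,

$$r\ge\mathrm E|\langle\gamma,\bar Y\rangle+\delta|\ge(\delta-r)/2.$$

Thus $r\ge\delta/3$. ∎

### A.6 Proof for Proposition 2

Fix a unit $j$. Let $\varepsilon_k=2^{-k}T^{-1/(2+q)}$, and let $k^*$ be the largest $k\ge0$ with $\varepsilon_k\ge T^{-1/q}$. Let $\mathcal E_k$ be an $\varepsilon_k$-net of rules, and choose $f_k\in\mathcal E_k$ within $\varepsilon_k$ of $e$. Note that $\varepsilon_0^{-q}=T\varepsilon_0^2$.

Run Step 1 with uniform weights on $\mathcal E_0$. With $\Pi$ as in Lemma 1, Pinsker's inequality and comparison with $f_0$ give

$$2\,\mathrm ED_{\{j\}}\le\mathrm E\log(1/\Pi)\le\log|\mathcal E_0|+CT'\varepsilon_0^2\le C(H+T\varepsilon_0^2).$$

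In Step 2, halve the weights of the existing tests. For each $1\le k\le k^*$ and each pair $(f,f')\in\mathcal E_k\times\mathcal E_{k-1}$ at distance at most $3\varepsilon_k$, add the test

$$b_{jtl}=\frac{\lambda_k\{u_{jtl}(f)-u_{jtl}(f')\}}{12M\varepsilon_k},\qquad\lambda_k=(\varepsilon_k^{-q}/T)^{1/2}\le1,$$

with weight $2^{-k-1}/(|\mathcal E_k||\mathcal E_{k-1}|)$. By (3), $\sum_l|b_{jtl}|\le\lambda_k/4$. Lemma 2 therefore applies, with $|z_t|\le\lambda_k/2$. Since $\varepsilon_k/\lambda_k=2^{-k(1+q/2)}$, it gives

$$\Big|\sum_t\{\varphi_{jt}(f_k)-\varphi_{jt}(f_{k-1})\}\Big|\le C\,2^{-k(1+q/2)}\big(H+k+2^{kq}T\varepsilon_0^2\big).$$

Because $q<2$, these bounds sum to at most $C(H+T\varepsilon_0^2)$.

By (4) and (5), the step from $\hat e$ to $f_0$ satisfies the same bound in expectation. By (3), the step from $f_{k^*}$ to $e$ contributes at most $CT^{1-1/q}\le CT\varepsilon_0^2$. Dividing by $T$ and averaging over units gives $\mathrm E|\hat\theta-\theta^\circ|\le C(H/T+\varepsilon_0^2)$. Each $g_{jtl}$ is still determined before the corresponding treatment is drawn, so (7) completes the proof. ∎
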